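\documentclass{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\title{Shortest Solutions for Shifting Checkers\\ and Two-Row Sliding Puzzles Are NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the game of shifting checkers, $n$ checkers in a row with one vacancy are rearranged by slides and jumps. We prove that, for arbitrary initial and final states, deciding whether a given number of moves suffices is NP-complete, both for distinct checkers and for checkers of 121 colors. For distinct checkers we give an algorithm, linear in its input and output, that comes within $5n$ moves of the optimum, and we show that additive error $n^{1-\varepsilon}$ is NP-hard to achieve. We also prove NP-completeness for the 15-puzzle, with distinct tiles and one vacancy, on boards with any fixed number $k\ge2$ of rows.
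\end{abstract}

\section{Introduction}

Puzzles played on a line tend to have simple optimal strategies, while hardness proofs tend to need a large two-dimensional board. This paper shows that a line with a single vacancy is already enough for hardness.

The game of shifting checkers is played on a row of $n+1$ cells holding $n$ checkers. A \emph{slide} moves a checker into the adjacent vacant cell. A \emph{jump} moves a checker over one neighbor into the vacant cell. Bradley and Thomas \cite{BT} found the least number of moves needed to exchange two equal blocks of checkers. Wang, Wang, Wu and Zhu \cite{WWWZ} treated unequal blocks, generated optimal solutions in linear time, and asked whether their methods apply to the reversal of numbered checkers.

We study the general problem behind these cases: given any two states, find a shortest move sequence between them. We prove that it is NP-hard, even with a fixed number of colors. For distinct checkers we also determine the exponent of the best additive error attainable in polynomial time. Error $5n$ is attainable, and error $n^{1-\varepsilon}$ is not, unless $\mathrm P=\mathrm{NP}$.

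The game contains the 15-puzzle on a board with two rows, and our reduction applies to that puzzle too. A second reduction covers every larger fixed number of rows. Ratner and Warmuth \cite{RW} proved hardness for square boards, and Demaine and Rudoy \cite{DR} simplified their proof. To our knowledge, all earlier hardness proofs for this puzzle let both sides of the board grow. With one vacancy the problem is polynomial on block-cactus graphs, which include trees and cycles \cite{KOOO}. With many vacancies it is hard on trees \cite{Geft}.

Some of our tools are borrowed. Counting inversions follows \cite{BT,WWWZ}. Our drawings are related to the drawings of permutations with few corners in \cite{BHNP}. The extra cost of reversing two tiles in one row is the linear conflict of \cite{HMY}.

Section 2 gives the lower bound tools, and Section 3 the linear time algorithm. Section 4 converts plane drawings into move sequences. Section 5 proves the hardness results for checkers and for two rows. Section 6 treats more rows, and Section 7 lists what remains open.

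\section{Inversions and Rows}

Checkers are distinct unless we say otherwise. A \emph{play} is a move sequence from a state $S$ to a state $S'$, and $d(S,S')$ is the least length of a play. The \emph{rank} of a checker is its place in the left-to-right order, ignoring the vacancy.

Fold the cells into two rows: cell $2c-1$ is the \emph{upper} cell of column $c$, and cell $2c$ is its \emph{lower} cell. Jumps become horizontal moves, and slides within a column become vertical moves. Hence every play of the two-row sliding puzzle is a play of the checkers game.

A slide changes the row of one checker and preserves the order. A jump preserves all rows and exchanges two checkers of consecutive ranks, which lie in different rows. We say that these two \emph{cross}, and that the one whose rank increases \emph{passes} the other.

Let $I$ be the number of \emph{inversions}, the pairs ordered differently in $S$ and $S'$. Let $R$ be the number of checkers whose rows in $S$ and $S'$ differ. The \emph{surplus} of a pair is the number of its crossings, minus one if it is an inversion. The \emph{surplus} of a checker is the number of its slides, minus one if it is counted by $R$. Every surplus is even and nonnegative, and
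\begin{equation}\label{length}
\text{length of a play}=I+R+\text{sum of all surpluses}.
\end{equation}

For example, consider reversing $n\ge2$ checkers with the vacancy in cell 1 in both states. For even $n$ we have $R=n$, so at least $(n^2+n)/2$ moves are needed. For odd $n$ we have $R=0$, and at most one checker of each row can avoid sliding, so at least $\binom n2+2(n-2)$ moves are needed. These are the lengths of Dudeney's solutions \cite{Dud}.

A checker has \emph{type D} if it starts in the upper row and ends in the lower row, \emph{type U} if it does the opposite, and \emph{type A} if it starts and ends in the upper row. A \emph{black witness} for a set of checkers starts to the left of all of them, ends to the right of all of them, and is in the upper row in both states. A \emph{white witness} starts to their right, ends to their left, and is in the lower row in both states.

\begin{lemma}\label{obstruct}
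Let $p$ have type D, let $v$ have type A, and let $q$ have type U.

(a) Suppose that $p$ precedes $q$ in both states, and that $b,w$ are a black and a white witness for $\{p,q\}$. In every play, one of these four checkers, or a pair of them, has positive surplus.

(b) Suppose that $p,v,q$ occur in this order in both states. Let $b,b'$ be black witnesses for $\{v,q\}$ and $\{p,v\}$, and let $w$ be a white witness for $\{p,v,q\}$. If $p,q,b,b',w$ and all pairs of the six checkers have surplus zero, then $v$ slides at least four times.
\end{lemma}
\begin{proof}
Assume that the surpluses in question vanish, and write $t_{xy}$ for the time at which $x,y$ cross. Witnesses never slide. Therefore $p$ crosses white witnesses before black ones, and $q$ crosses black witnesses before white ones.

In (a), $p$ always precedes $q$. This gives $t_{bp}<t_{bq}<t_{wq}<t_{wp}<t_{bp}$, a contradiction.

In (b), the order $p,v,q$ never changes, so
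\[
t_{bv}<t_{bq}<t_{wq}<t_{wv}<t_{wp}<t_{b'p}<t_{b'v}.
\]
At the times $t_{bv},t_{wv},t_{b'v}$ the checker $v$ is in the lower, upper and lower row. It starts and ends in the upper row, so it slides at least four times.
\end{proof}

\section{A Linear Time Algorithm for Arbitrary States}

Number the checkers by their ranks in $S'$. Call a rank a \emph{record} if its checker is larger than all checkers to its left. If $i$ is a record and $i+1$ is not, then exchanging these two ranks removes an inversion and makes $i+1$ a record. The status of the other ranks is unchanged.

We say that the vacancy is \emph{at $h$} if $h$ checkers precede it. A jump that moves it between $h-2$ and $h$ exchanges ranks $h-1$ and $h$. The following procedure is written in terms of the vacancy.

\begin{center}\fbox{\begin{minipage}{0.8\textwidth}
\textsc{Sweep}$(h)$

1. If $h$ is a record, slide to $h-1$ and return.

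2. Jump to $h-2$.

3. If $h-1$ is a record, slide to $h-1$ and return.

4. Call \textsc{Sweep}$(h-2)$, and then jump to $h-1$.
\end{minipage}}\end{center}

\begin{lemma}\label{sweep}
Suppose that the vacancy is at an even $h\ge2$ and that all odd ranks below $h$ are records. Then \textsc{Sweep}$(h)$ makes one slide, removes an inversion with every jump, and leaves ranks above $h$ untouched. It ends with the vacancy at $h-1$, and with $h$ and all smaller odd ranks being records.
\end{lemma}
\begin{proof}
We use induction on $h$. A return in step 1 satisfies the claim. Step 2 removes an inversion and makes $h$ a record, so a return in step 3 also satisfies it. Rank 1 is always a record, so step 4 is reached only for $h\ge4$. After the recursive call the vacancy is at $h-3$, rank $h-2$ is a record, and rank $h-1$ is still not one. The last jump therefore removes an inversion and makes $h-1$ a record.
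\end{proof}

For $n\ge2$ the full algorithm has four stages.
\begin{enumerate}
\item Slide the vacancy to 2.
\item For each even $h\le n$ in increasing order, call \textsc{Sweep}$(h)$. If $h<n$, go to $h+1$, by two slides if $h+1$ is a record and by a jump otherwise. If $h+2\le n$, slide to $h+2$.
\item For each positive even $h<n$ in decreasing order, slide to $h$ and call \textsc{Sweep}$(h)$.
\item Slide the vacancy to its cell in $S'$.
\end{enumerate}
By Lemma~\ref{sweep}, rank $n$ and all odd ranks are records after stage 2. All ranks are records after stage 3, so the checkers are sorted. Every jump removes an inversion, and the stages use at most $n$, $2n$, $n$ and $n$ slides.

To test for records, store with each checker the number of larger checkers to its left. Insertion sort computes these numbers in time $O(n+I)$, and each jump changes only one of them. Together with (\ref{length}), this gives the following theorem.

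\begin{theo}\label{approx}
Any two states of $n$ distinct checkers satisfy $I\le d(S,S')\le I+5n$. A play with at most $I+5n$ moves can be generated in time $O(n+I)$.
\end{theo}

\section{A Construction Algorithm for Drawings}

A \emph{track} is a polygonal path in the $(\xi,\eta)$-plane from the line $\xi+\eta=0$ to the line $\xi+\eta=T$. It has integer vertices and at most four bends, and its pieces go alternately right and up, starting with either. Pieces are closed segments. Two paths \emph{clash} if each has a horizontal piece that meets a vertical piece of the other.

A \emph{drawing} is a family of $s$ tracks with the same $T$, distinct starting points, distinct end points and no clashes. Its \emph{frame} records the two endpoints of every track and the directions of its first and last pieces. We will turn a drawing into a play whose initial and final states depend only on the frame.

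\subsection{The algorithm}

Enlarge the drawing by the factor $M=20s$, so that every track has length $K=MT$. Let $N$ be $10K$ plus the largest value of $|\xi-\eta|$ at a starting point. The board has columns $-N,\dots,N+K$.

In $S$ the vacancy is in the lower cell of column $-N$. A track starting at $(\xi,\eta)$ has a \emph{special} checker in column $\xi-\eta$. This checker is in the upper row if the first piece is horizontal, and in the lower row otherwise. The remaining cells hold \emph{ordinary} checkers. We call these \emph{white} in the lower row, \emph{black} in the upper row before column $N$, and \emph{grey} in the rest of the upper row.

A special checker that has made $t$ horizontal moves is \emph{at} the point of its track with $\xi+\eta=t$. For $t>K$ we prolong the last piece. The checker becomes \emph{due} when it reaches a bend, and stays due until it slides.

\begin{center}\fbox{\begin{minipage}{0.88\textwidth}
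\textsc{Conveyor}: set $\ell=-N$ and $r=N$, and repeat this \emph{round}.

1. Move the vacancy right until it is below a due checker or in column $r$. If it is in column $N+K$, stop.

2. Move it up. If it is in column $r$, increase $r$ by one.

3. Move it left until it is above a due checker or in column $\ell$.

4. Move it down. If it is in column $\ell$, increase $\ell$ by one.
\end{minipage}}\end{center}

Each execution of step 2 increases $r$ or uses up a bend. Hence there are between $K+1$ and $K+4s+1\le2K$ rounds, counting the last, incomplete one. A checker makes at most one horizontal move per round. Special checkers therefore stay in columns $-N+8K,\dots,N-8K$, away from both boundaries and from the grey checkers.

Let $S'$ be the final state. The play uses only moves of the two-row puzzle, and it is computed in time polynomial in $s$ and the absolute values of the coordinates. In each of its jumps, the upper checker passes the lower one.

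\subsection{Properties of the play}

\begin{lemma}\label{follow}
In the play of \textsc{Conveyor}, no pair crosses twice, each ordinary checker slides at most once, and each special checker slides once per bend. The special checkers are ordered in $S$ and $S'$ as the abscissas of their starting and end points. A special checker ends in the upper row exactly when its last piece is horizontal.
\end{lemma}
\begin{proof}
When an upper checker becomes due, the vacancy is to its left. To move it horizontally again, the vacancy must first get to its right along the lower row. But step 1 then stops below it. The same argument applies to lower checkers. Thus a due checker slides before its next horizontal move. It follows that a special checker at $(\xi,\eta)$ is in column $\xi-\eta$. This point lies on a horizontal piece if the checker is in the upper row, and on a vertical piece otherwise.

A round that starts at the left boundary and turns at both boundaries moves every special checker once. Each bend prevents at most two rounds from having this form. So during round $i$, the number $t$ of horizontal moves of any special checker satisfies
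\begin{equation}\label{delay}
i-1-8s\le t\le i .
\end{equation}
At the end, $|t-K|\le8s$. Bends occur at $t\le K-M$, so all have been executed. The values of $\xi-\eta$ at distinct end points differ by at least $2M$, so the final order is as claimed. The initial order holds by construction.

Black checkers never slide. A white checker can slide only in column $\ell$, and it takes part in no later move. A grey checker takes part in just one jump while in the upper row, with the white checker of its own column, and then slides at most once. A pair that crosses twice must contain two checkers that pass each other. Both must therefore be special.

Suppose that a special checker $x$ passes a special checker $y$. Their columns differ by at most one. By (\ref{delay}), their current points differ by at most $4s+1$ in each coordinate. Each point is within $4s+1$ of the corresponding unprolonged piece. Hence a horizontal piece of $x$ and a vertical piece of $y$ come within $12s+3<M$ of each other in both coordinates. Their vertices lie in $M\mathbb Z^2$, so they meet. If $y$ also passed $x$, the tracks would clash.
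\end{proof}

\begin{lemma}\label{frame}
Drawings with the same frame give the same states $S$ and $S'$.
\end{lemma}
\begin{proof}
This is clear for $S$. The vacancy moves up and down equally often. So the number of increases of $\ell$ is $K$, plus the number of special checkers of type D, minus the number of type U. The white checkers that rise are, successively, those from columns $-N+1,-N+3,\dots$. Every grey checker except the last enters the lower row directly after the white checker of its column. Thus the frame determines the contents of each final row and the order of its ordinary checkers. By Lemma~\ref{follow} it also determines the order of the special checkers. It remains to see how these orders interleave.

A checker sliding in column $c$ has rank $2(c+N)+1$. A checker starting in the lower cell of column $c$ has the same rank. Let $x$ be a special checker that ends in the upper row. The number of checkers that pass $x$ is the total decrease of its rank during its stays in the lower row. This is twice the total vertical length of its track, which the frame determines. The special checkers that pass $x$ are determined by the initial and final orders, since no pair crosses twice. The others are black, so their number is determined. This fixes the place of $x$ among the black checkers.

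If $x$ ends in the lower row, the number of checkers it passes is twice its total horizontal length, plus one if it starts in the upper row. This fixes its place among the white checkers in the same way.
\end{proof}

\section{The Complexity of Optimal Solutions}

We reduce from \textsc{Vertex Cover} \cite{GJ}. Let $G$ be a simple graph with vertices $1,\dots,\nu$ and $m\ge1$ edges, and let $\tau(G)$ be the least size of a vertex cover. Put $W=200m$ and $T=W(\nu+1)$.

\subsection{The instance}

A \emph{box} $x$ is a pair $(a_x,e_x)$ with $a_x\le e_x\le a_x+T$. We draw it as the rectangle with opposite corners $(a_x,-a_x)$ and $(e_x,T-e_x)$. A \emph{route} joins these corners by pieces going right and up. The \emph{right route} bends only at $(e_x,-a_x)$, and the \emph{left route} only at $(a_x,T-e_x)$. Write
\[
x\prec y\quad\text{if}\quad a_x<a_y<e_x<e_y<a_x+T .
\]

The map $\phi(a,e)=(e,a+T)$ and its inverse preserve $\prec$. For $0<\alpha<\beta<T$, the \emph{interval $[\alpha,\beta]$ in layer $i$} denotes the box $\phi^i(\alpha,\beta)$. Moving $x$ to layer 0 shows that $x\prec y$ holds in exactly two cases:
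\begin{equation}\label{layers}
\begin{array}{ll}
y\text{ is in the layer of }x,&\text{and }\ \alpha_x<\alpha_y<\beta_x<\beta_y;\\
y\text{ is in the next layer,}&\text{and }\ \alpha_y<\alpha_x<\beta_y<\beta_x.
\end{array}
\end{equation}

For each vertex $u$ take boxes $c_{u,i}$, $0\le i\le8m+4$. For the $j$th edge $uu'$, where $1\le j\le m$ and $u<u'$, put $g=Wu+10j$ and $g'=Wu'+10j$, and take six boxes $p,v,q,p_1,p_0,q_0$. Table 1 defines the boxes and assigns their types.

\begin{table}[ht]
\caption{The boxes of the reduction}
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
\textit{Box}&\textit{Layer}&\textit{Interval}&\textit{Type}\\\hline
$c_{u,i}$&$\lfloor i/2\rfloor$&$[Wu-10i-7,\ Wu-10i+7]$&U for even $i$, D for odd $i$\\\hline
$p$&$4j+1$&$[Wu-80j-40,\ g+2]$&D\\
$v$&$4j+1$&$[g+1,\ g+6]$&A\\
$q$&$4j+1$&$[g+5,\ g+8]$&U\\
$p_1$&$4j$&$[g+7,\ Wu'-80j]$&D\\\hline
$p_0$&$4j$&$[g+3,\ g'+1]$&D\\
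$q_0$&$4j+1$&$[g+4,\ g'+2]$&U\\\hline
\end{tabular}
\end{center}
\end{table}

All interval endpoints are distinct and lie in $(0,T)$. Boxes of different edges are at least three layers apart. Only two endpoints belonging to the $j$th edge lie in intervals of vertex boxes. They are the midpoints of $c_{u,8j+4}$ and $c_{u',8j}$, and each lies in just one such interval. By (\ref{layers}), the complete list of relations is therefore $c_{u,i}\prec c_{u,i\pm1}$ for odd $i$ and, for each edge,
\begin{equation}\label{list}
p\prec c_{u,8j+4},\quad p\prec v,\quad v\prec q,\quad p_1\prec q,\quad p_1\prec c_{u',8j},\quad p_0\prec v,\quad v\prec q_0 .
\end{equation}

Let $H$ be the graph of these relations on all boxes other than the $p_0$ and $q_0$. It consists of a path $c_{u,0},\dots,c_{u,8m+4}$ for each vertex and a path $c_{u,8j+4},p,v,q,p_1,c_{u',8j}$ for each edge.

If a vertex has exactly two neighbors and these are nonadjacent, deleting it and identifying them lowers $\tau$ by exactly one. This is the folding rule of \cite{CKJ}. Folding all $c_{u,i}$ with odd $i$, and then all $p$ and $p_1$, turns $H$ into $G$. Hence
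\begin{equation}\label{fold}
\tau(H)=\tau(G)+\nu(4m+2)+2m .
\end{equation}

We also add degenerate boxes that will become witnesses. Their routes are single segments. For every relation $x\prec y$, add a horizontal box $(z,z+T)$ with $e_y-T<z<a_x$. For every relation $x\prec y$ not involving a box $v$, and for the pairs $(x,y)=(p,q_0)$ and $(p_0,q)$ of every edge, add a vertical box $(z,z)$ with $a_y<z<e_x$. The last two ranges are nonempty because $g'+2<T$ and $g+8<g'+1$. Every range has integer endpoints. If there are $\omega$ witnesses, we can thus give the numbers $z$ the distinct fractional parts $i/(\omega+1)$, $1\le i\le\omega$.

\subsection{The upper bound}

\begin{lemma}\label{corner}
Let $x,y$ be different boxes of Table 1.

(a) If the right route of $x$ clashes with a route of $y$, then $x\prec y$, and that route contains a point $(\xi,-a_x)$ with $\xi\le e_x$. In particular, it is not the right route of $y$.

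(b) If the left route of $y$ clashes with a route of $x$, then $x\prec y$, and that route contains a point $(\xi,T-e_y)$ with $\xi\ge a_y$. In particular, it is not the left route of $x$.
\end{lemma}
\begin{proof}
In (a) the route meets the bottom side of $x$, which gives the required point. It also meets the right side, so the corner $(e_x,-a_x)$ lies in the rectangle $y$. This gives $a_x\le a_y\le e_x\le e_y\le a_x+T$. All inequalities are strict, since the interval endpoints are distinct. Part (b) follows in the same way from the corner $(a_y,T-e_y)$.
\end{proof}

Each box of Table 1 gets a \emph{cheap} and a \emph{costly} route. For type D the right route is cheap and the left route is costly. For type U the roles are reversed.

To describe the routes of $v$, apply the translation $\phi^{-4j}$. The rectangle $v$ then runs from $(g+6,-g-6)$ to $(T+g+1,-g-1)$, and the cheap routes of the four related boxes bend at
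\begin{equation}\label{corners}
\begin{array}{ll}
p:\ (T+Wu-80j-40,\,-g-2),\qquad&p_0:\ (g'+1,\,-g-3),\\
q_0:\ (g'+2,\,-g-4),&q:\ (g+8,\,-g-5).
\end{array}
\end{equation}
The cheap route of $v$ goes right, up along $\xi=g'+\frac32$, and right. The costly route goes up, right along $\eta=-g-\frac72$, and up.

\begin{lemma}\label{cover}
Let $C$ be a vertex cover of $H$. If the boxes in $C$ take their costly routes and all others take their cheap or unique routes, then no two routes clash.
\end{lemma}
\begin{proof}
A single segment clashes with nothing. By Lemma~\ref{corner} and the list of relations, a clash among boxes of types D and U requires an edge of $H$ with two cheap ends. There is no such edge. The rectangles $v$ of different edges are disjoint.

It remains to compare $v$ with the four boxes in (\ref{corners}). By Lemma~\ref{corner}, only their cheap routes matter. At the relevant heights, the costly route of $v$ lies strictly right of the bends of $p,p_0$ and strictly left of the bends of $q,q_0$. So it causes no clash. The cheap route of $v$ lies strictly right of the bend of $p_0$ and strictly left of that of $q_0$. It is used only when $v\notin C$, and then $p,q\in C$.
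\end{proof}

Enlarge the picture by the factor $4(\omega+1)$, which makes all coordinates even integers. Extend every route by a unit segment at both ends. The first and last segments are horizontal and vertical for type D, vertical and horizontal for type U, and both horizontal for type A. A witness is extended in its own direction. The new segments meet no other path, since they leave the strip at distinct points with even coordinates.

After a translation we have a drawing whose frame does not depend on $C$. Its starting points are ordered by $a_x$ and its end points by $e_x$. Cheap routes of types D, U, A give tracks with $1,1,2$ bends, and costly routes give two more.

By Lemma~\ref{frame}, all covers give the same pair $S,S'$. We compute it in polynomial time by running \textsc{Conveyor} with $C=V(H)$. The special checkers have their assigned types. Those of the added horizontal and vertical boxes are black and white witnesses. By Lemma~\ref{follow} and (\ref{length}), a minimum cover gives a play of the two-row puzzle of length
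\begin{equation}\label{opt}
L=I+R+2m+2\tau(H).
\end{equation}

\subsection{The lower bound}

For a play and a set $Y$ of checkers, let $\lambda_Y$ be $I$, plus the surpluses of the pairs disjoint from $Y$, plus the number of slides made by checkers outside $Y$. Thus $\lambda_\emptyset$ is the length of the play. Nonempty sets $Y$ will be needed for colors.

\begin{lemma}\label{lower}
Every play of the checkers game from $S$ to $S'$ satisfies $\lambda_Y\ge L-5|Y|$ for every $Y$.
\end{lemma}
\begin{proof}
Form disjoint groups of special checkers, one group $X_x\ni x$ for each vertex $x$ of $H$. The group $X_v$ also contains $p_0$, $q_0$, and the six witnesses of the triples $(p,v,q_0)$ and $(p_0,v,q)$. The two witnesses of each edge of $H$ not involving a box $v$ join the group of one of its ends.

Charge the surplus of each checker outside $Y$ to that checker. Charge the surplus of each pair disjoint from $Y$ to one of its members. Give each group $X_v$ the \emph{quota} 2, and all other groups the quota 0.

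If $v$ never slides, then each of its four black witnesses slides at least twice. So a group disjoint from $Y$ is charged at least its quota. Call it \emph{clean} if equality holds. No pair surplus is charged to a clean group, and its members have surplus zero, except that $v$ slides exactly twice.

Adjacent vertices of $H$ cannot both have clean groups. For the edges $pv$ and $vq$ this is Lemma~\ref{obstruct}(b), applied to $(p,v,q_0)$ and $(p_0,v,q)$. For the other edges it is Lemma~\ref{obstruct}(a). Hence at least $\tau(H)$ groups are not clean. Each of them exceeds its quota by at least 2 or meets $Y$. The total charge is therefore at least $2m+2\tau(H)-4|Y|$. Finally, at least $R-|Y|$ of the checkers counted by $R$ lie outside $Y$.
\end{proof}

Taking $Y=\emptyset$ shows that $L$ is the exact optimum in both games. The numbers $I$ and $R$ are easy to compute, so (\ref{fold}) and (\ref{opt}) turn a bound on $\tau(G)$ into an equivalent bound on the number of moves. Membership in NP follows from Theorem~\ref{approx} for checkers. For sliding tiles it follows from \cite{KMS}: a solvable pebble motion instance on a graph with $V$ vertices has a solution with $O(V^3)$ moves.

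\begin{theo}\label{main}
Given two states with distinct pieces and one vacancy, and an integer, it is NP-complete to decide whether some play has at most that many moves. This holds for shifting checkers and for the sliding puzzle with two rows.
\end{theo}

\subsection{Colors and additive error}

In the colored game, checkers of the same color are interchangeable.

\begin{theo}\label{colors}
Both problems of Theorem~\ref{main} remain NP-complete with 121 colors.
\end{theo}
\begin{proof}
Call a set of checkers a \emph{chain} if it has the same order in $S$ and $S'$. Our checkers split into 11 chains. Three are the black checkers with the black witnesses, the white checkers with the white witnesses, and the grey checkers. Two consist of the $c_{u,i}$ in even layers and in odd layers. Each of the six remaining lines of Table 1 gives one more. Color each chain cyclically with 11 colors of its own. The play of length $L$ still works, and we show that no colored play is shorter.

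During a colored play, identify each checker by its place in the order of its color. This agrees with the original names in $S$ and $S'$. A jump over a checker of the same color then becomes two slides, and we obtain a play with distinct checkers. Let $Z$ be the set of pairs involved in such jumps, and let $Y$ be their union.

A pair in $Z$ is consecutive in its color, so ten members of its chain lie between its two checkers in $S$. By the time the pair is adjacent, each of these ten has crossed one of the two. Each such crossing gives a pair that meets $Y$ and has surplus at least 2. Any pair arises in this way at most twice, once for each choice of its member in the pair of $Z$. So the pairs meeting $Y$ have total surplus at least $10|Z|\ge5|Y|$. The colored play therefore has length at least $\lambda_Y+5|Y|$, which is at least $L$ by Lemma~\ref{lower}.
\end{proof}

\begin{theo}\label{gap}
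For every fixed $0<\varepsilon<1$, it is NP-hard to estimate the optimum for $n$ distinct pieces within additive error $n^{1-\varepsilon}$, in either game of Theorem~\ref{main}.
\end{theo}
\begin{proof}
Let our instance have $n_0$ checkers, and put $t=n_0^{\lceil1/\varepsilon\rceil}$. \textsc{Conveyor} takes the vacancy from the lower cell of the first column to the lower cell of the last. The checkers above it at these two moments are different ordinary checkers that never slide.

Place $t$ copies of $S$ side by side, deleting the first column of every copy except the first. We can play the copies one after another, with the last column of each serving as the first column of the next. Consecutive plays share only one checker, which never slides. So no pair crosses twice and no ordinary checker slides twice. The proof of Lemma~\ref{lower} applies to the $t$ disjoint copies of $H$. Thus the optimum of the combined instance is $I+R+2t(m+\tau(H))$, with its own values of $I$ and $R$. It has $n\le tn_0$ checkers, and $n^{1-\varepsilon}<t$. An estimate with this error determines $\tau(H)$.
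\end{proof}

\section{Boards with More Rows}

A third row lets tiles get out of each other's way, so Lemma~\ref{lower} no longer applies. For $k\ge3$ we use a different reduction. Given positive integers $d_1,\dots,d_s$ in unary with sum $mB$, it is NP-complete to decide whether they split into $m$ classes of sum $B$, since this includes \textsc{3-Partition} \cite{GJ}. Put
\[
M=2m(s+2)+1,\qquad t_i=2iMB,\qquad K=(2m+2)MB,\qquad P=2m+s .
\]

Number the rows from the top. The board has columns $-10K,\dots,(3P+10)K$. For $0\le j<P$, the columns $3jK,\dots,(3j+1)K$ form a \emph{block}. In $S$, the first column of each block holds a \emph{marked} tile. From right to left these are \emph{sources} $1,\dots,m$ in row 2, \emph{items} $1,\dots,s$ in row 1, and \emph{sinks} $1,\dots,m$ in row 1. The vacancy is in row 3 of the first column.

In \emph{lap} $t$, for $1\le t\le K$, the vacancy runs along row 3 to the $t$th column from the right and goes up to row 1. It then runs to the $t$th column from the left and goes down to row 3. A tile moved vertically in a lap never moves again. Let $S_0$ be the state after these $K$ laps.

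We obtain $S'$ from $S_0$ by placing the marked tiles according to Table 2. The other cells of rows 1 and 2 receive the unmarked tiles of the same row of $S_0$, in the same order.

\begin{table}[ht]
\caption{The final cells of the marked tiles}
\begin{center}
\begin{tabular}{|c|c|c|}\hline
\textit{Tile}&\textit{Final row}&\textit{Displacement to the right from $S$}\\\hline
source $i$&1&$K-t_i+i-1$\\
item $j$&1&$K-m-Md_j$\\
sink $i$&2&$t_i+MB+m-i-1$\\\hline
\end{tabular}
\end{center}
\end{table}

Every marked tile ends in its own block. Count the marked tiles that precede a given unmarked tile in its row. This shows that the change from $S_0$ to $S'$ shifts unmarked tiles of row 1 left by at most $m$, and those of row 2 right by at most $m$. Nothing changes outside columns $0,\dots,3PK$. In particular, the two tiles that start directly left of an item end to its right, in row 1.

Let $D$ be the sum of the Manhattan distances between the initial and final cells of the tiles.

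\begin{lemma}\label{yes}
If the partition exists, there is a play of length $D+2s$.
\end{lemma}
\begin{proof}
For class $i$, list source $i$, the items of the class from right to left, and sink $i$. For consecutive members $x,y$ of this list, let $\sigma$ be the sum of the $d_j$ over the listed items up to and including $x$. Insert a \emph{detour} into lap $t_i+M\sigma$. The vacancy goes down from row 1 at the column of $x$, runs along row 2 to the column of $y$, and goes up. This raises $x$ and lowers $y$. The detours of class $i$ lie in laps $t_i,\dots,t_i+MB$, so no lap has two detours.

Source $i$ is moved in row 2 by $i-1$ earlier detours, and in row 1 by the $K-t_i$ later laps. Sink $i$ is moved in row 1 by $t_i+MB-1$ laps, and in row 2 by $m-i$ later detours. Item $j$ moves right in all laps except the $Md_j+1$ laps from its descent to its ascent and one lap of each other class. These are the displacements in Table 2.

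The ends of the board behave as before, and unmarked tiles in the middle keep their rows and their order. So the play ends in $S'$. Every move brings a tile closer to its final cell, except for one descent per item.
\end{proof}

\begin{lemma}\label{no}
If there is a play of length at most $D+2s$, the partition exists.
\end{lemma}
\begin{proof}
Either an item leaves row 1, or both tiles starting directly to its left do. These triples are disjoint. So the $2s$ spare moves are used up by exactly one descent to row 2 and one ascent of each item. All other motion is monotone toward the final cells.

In columns $-3K,\dots,(3P+3)K$, therefore, only marked tiles move vertically. The vacancy traverses this zone alternately rightward in row 3 and leftward in rows 1 and 2. The tile starting in row 3 of column 0 moves left by $K$, and the vacancy ends on the left. Hence there are exactly $K$ leftward traversals, which we number in order.

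For each gap beside or between blocks, let $A$ be the set of leftward traversals that run through it in row 2. The row 2 tiles in columns $-1$ and $3PK+1$ never move, so $A$ is empty at both ends. Going from right to left, it changes as follows.
\begin{itemize}
\item A source that rises in traversal $t$ adds $t$.
\item An item that descends in traversal $t$ and rises in traversal $t'$ replaces $t$ by $t'$. Here $t'>t$, since otherwise the two moves would be consecutive and no tile could overtake it.
\item A sink that descends in traversal $t$ removes $t$.
\end{itemize}
Thus $|A|\le m$ everywhere.

A traversal that belongs to $A$ on neither side of a block moves its marked tile exactly when that tile is in row 1. Any other traversal moves it by at most one column. So in the three cases above, the displacement is within $m$ of $K-t$, of $K-(t'-t)$, and of $t$. Comparison with Table 2 gives, for source $i$, item $j$ and sink $i$ respectively,
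\[
|t-t_i|\le2m,\qquad|t'-t-Md_j|\le2m,\qquad|t-t_i-MB|\le2m .
\]

Follow the element added by source $i$ through its replacements, until some sink $\pi(i)$ removes it. Let $J_i$ be the set of items that replace it. The sets $J_i$ partition the items, and $\pi$ is a permutation. Adding the estimates gives
\[
\Bigl|\,t_i+M\sum_{j\in J_i}d_j-t_{\pi(i)}-MB\,\Bigr|\le2m(s+2)<M .
\]
The left side is a multiple of $M$, so $\sum_{j\in J_i}d_j=(2\pi(i)-2i+1)B$. This is nonnegative, so $\pi(i)\ge i$ for all $i$. Hence $\pi$ is the identity and every class has sum $B$.
\end{proof}

The board has polynomial size. Lemmas~\ref{yes} and~\ref{no}, with Theorem~\ref{main} and the bound of \cite{KMS}, give the last result.

\begin{theo}\label{rows}
For every fixed $k\ge2$, it is NP-complete to decide whether one given state of the sliding puzzle on a rectangular board with $k$ rows, distinct tiles and one vacancy can be transformed into another within a given number of moves.
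\end{theo}

\section{Concluding Remarks}

The inversion number gives the optimum for $n$ distinct shifting checkers to within $5n$ moves, and the remainder is NP-hard to estimate within $n^{1-\varepsilon}$. The sliding puzzle is trivial with one row and NP-hard with every larger fixed number of rows.

We have not tried to minimize the number of colors. Our arguments do not settle the game with two colors and an arbitrary final state. For $k\ge3$ rows we have treated only distinct tiles and exact optimization, and it would be interesting to extend Theorems~\ref{colors} and~\ref{gap} to those boards.

\end{document}
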